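\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Direct Sums and Undecidability in the Paulsen Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a real frame $X$ of $n$ vectors in $\R^d$, let $D(X)$ be its squared distance to the equal-norm Parseval frames. Call $X$ \emph{additive} if $D(X^{\oplus k})=kD(X)$ for all $k$, so that nothing is saved by repairing several orthogonal copies of $X$ together. For $n>d$, we show that all frames sufficiently close to the equal-norm Parseval frames are additive if and only if $\gcd(d,n)=1$. For fixed $d\ge2$ and $\varepsilon\in(0,1)$, a uniformly random $\varepsilon$-nearly equal-norm Parseval frame is additive with probability tending to one as $n\to\infty$. Our main result is that additivity is nevertheless undecidable. For each fixed $\varepsilon$, no algorithm recognizes the additive frames among the rational $\varepsilon$-nearly equal-norm Parseval frames with $n=2d$ and $d$ arbitrary, and no algorithm computes $\lim_k D(X^{\oplus k})/k$ to a requested accuracy on this class. The proof encodes synchronous nonlocal games in perturbations of a doubled orthonormal basis and applies the theorem $\mathrm{MIP}^*=\mathrm{RE}$.
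\end{abstract}

\section{Introduction}

Equal-norm Parseval frames reconstruct a signal perfectly while giving each measurement the same weight, which makes them robust to erasures~\cite{HP}. Numerical and random constructions usually meet the two defining conditions only approximately. The Paulsen problem~\cite{BC,CC} asks for bounds on the cost of repairing such a frame $X$. The cost is its squared distance $D(X)$ to the set of exact equal-norm Parseval frames, which we call the \emph{Paulsen distance}.

To obtain a lower bound in high dimensions, Ballas, Karabatman and Needham~\cite[Section~4.2]{BKN} take a particular frame $U$ of four vectors in $\R^2$ and form the block diagonal frame $U^{\oplus k}$. They argue that the best repair of $U^{\oplus k}$ treats each block separately. This raises a question about every frame: can several orthogonal copies be repaired more cheaply together than one at a time? Put
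\[
D_k(X)\coloneqq \frac1k D(X^{\oplus k}),\qquad D_\infty(X)\coloneqq\lim_{k\to\infty}D_k(X)=\inf_k D_k(X).
\]
The limit exists, and $D_k\le D$, because $D(X^{\oplus k})$ is subadditive in $k$. We call $X$ \emph{additive} if $D_k(X)=D(X)$ for all $k$. This paper studies which frames are additive, in the nearly equal-norm Parseval regime relevant to the Paulsen problem. All frames are real.

\subsection{Contributions and Outline}

\noindent\textbf{A Criterion for Additivity.} Section~\ref{sec:criterion} treats frames with a nearest equal-norm Parseval frame that does not split into orthogonal pieces. For these, additivity is equivalent to the nonnegativity of a quadratic function on Parseval frames of all sizes $kd\times kn$, with no constraint on the norms (Theorem~\ref{thm:criterion}).

\smallskip
\noindent\textbf{Additivity near Equal-Norm Parseval Frames.} In Section~\ref{sec:near}, we place the frame $U$ in a family with two small angles and compute $D_k$ exactly for $k\ge2$. The frame $U$ is additive, but additivity is lost as soon as the angles differ in absolute value (Proposition~\ref{prop:angles}). For general $n>d$, additivity holds throughout some neighborhood of the equal-norm Parseval frames exactly when $d$ and $n$ are coprime (Theorem~\ref{thm:gcd}). In the random model of~\cite{BKN}, with $d\ge 2$ and $\varepsilon$ fixed, it holds with probability tending to one as $n\to\infty$ (Proposition~\ref{prop:random}).

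\smallskip
\noindent\textbf{Undecidability.} Section~\ref{sec:undecidable} contains the main result, Theorem~\ref{thm:main}. From a Turing machine we construct a rational frame with $n=2d$, as nearly equal-norm Parseval as desired, which is additive if and only if the machine never halts. The construction also shows that $D_\infty$ is uncomputable. The dimension depends on the machine, but already for $(d,n)=(30,60)$ the first failure of additivity can require arbitrarily many copies (Theorem~\ref{thm:late}).

\subsection{Related Work}

The closest earlier statement is \cite[Lemma~4.15]{BKN}, which asserts that $U$ is additive. The frame itself comes from~\cite{CFM,Ram}. The argument in~\cite{BKN} minimizes over each column separately and concludes that a nearest frame is block diagonal. That step overlooks the Parseval constraint, which couples the columns. We show that the lemma is true, although nearest frames need not be block diagonal and the analogous statement fails for frames arbitrarily close to $U$. We know of no other study of additivity.

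Work on the Paulsen problem has concentrated on the size of $D$. The first bound independent of $n$ is due to Kwok, Lau, Lee and Ramachandran~\cite{KLLR}, and Hamilton and Moitra improved it to $20\varepsilon d^2$~\cite{HM}. A bound $O(\varepsilon d)$ for real frames is announced in~\cite{LR}. For complex frames, Mixon, Needham and Shonkwiler~\cite{MNS} prove the bound $3\varepsilon d$, with a lower bound of the same order when $\gcd(d,n)>1$ and $\varepsilon$ is small. We do not improve these estimates; our results concern exact values. Coprimality is already known to govern the smoothness of the frame variety~\cite{DS} and the validity of bounds quadratic in $\varepsilon$~\cite{BC,CFM}.

For other matrix nearness problems, it is known that a real input may have only nonreal nearest points~\cite{NP}, and Proposition~\ref{prop:angles} is similar in spirit. Shu~\cite{Shu} recently proved that the unbalanced Procrustes problem, a least squares problem on the Stiefel manifold, is NP-hard. Problems of that kind are decidable by Tarski's theorem~\cite{Tarski}, as is the computation of each $D_k$. Our undecidability comes from letting $k$ vary.

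It rests on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen~\cite{JNVWY}. That theorem is known to make the optimization of quadratic trace polynomials in projections undecidable (see Cleve, Culf and Taller~\cite{CCT}), and Lemma~\ref{lem:games} is a variant of this fact. What is new is the encoding of these polynomials in a Euclidean distance, where the only free datum is the frame $X$. The encoding borrows the idea of second-order perturbation gadgets from Kempe, Kitaev and Regev~\cite{KKR}.

\section{A Criterion for Additivity}\label{sec:criterion}

In this section we show that, once many copies are available, the equal-norm constraints can be replaced by Lagrange multipliers. We first fix notation.

\subsection{Frames, Levels and Notation}

We identify a frame with the $d\times n$ matrix $X$ whose columns are its vectors $x_i$, and write $X^*$ for the transpose. Let $\Par_{d,n}=\{X: XX^*=I\}$ be the set of Parseval frames, and let $\F_{d,n}\subset\Par_{d,n}$ consist of those with $\|x_i\|^2=d/n$ for all $i$. The set $\F_{d,n}$ is compact, and it is nonempty for $n\ge d$ by the Schur--Horn theorem. Thus $D(X)=\min_{Y\in\F_{d,n}}\|X-Y\|_{\mathrm F}^2$. For $\varepsilon\in(0,1)$, the set $\F^\varepsilon_{d,n}$ of \emph{$\varepsilon$-nearly equal-norm Parseval frames} is defined by
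\[
\|XX^*-I\|_\op\le\varepsilon,\qquad \Big|\|x_i\|^2-\frac dn\Big|\le\varepsilon\frac dn\quad\text{for all }i.
\]
The Hamilton--Moitra theorem~\cite{HM} states that
\begin{equation}\label{eq:HM}
D(X)\le 20\varepsilon d^2\qquad\text{for all }X\in\F^\varepsilon_{d,n}.
\end{equation}
A frame is \emph{connected} if the graph joining $i$ to $j$ when $\ip{x_i}{x_j}\neq0$ is connected.

An \emph{array at level $k$} is a matrix whose entries are real $k\times k$ matrices. An ordinary matrix $M$ is regarded as the array $M\otimes I_k$ at every level. At level $k$ we normalize traces and norms by
\[
\tau(Y)=\frac1k\tr Y,\qquad \ip YZ=\tau(Y^*Z),\qquad \|Y\|^2=\ip YY,\qquad \|Y\|_1=\tau\big((Y^*Y)^{1/2}\big).
\]
Then $\|YZ\|\le\|Y\|_\op\|Z\|$, $\|YZ\|_1\le\|Y\|\|Z\|$ and $|\ip YZ|\le\|Y\|_1\|Z\|_\op$. Since $X^{\oplus k}$ and $X\otimes I_k$ differ by permutations of rows and columns,
\[
D_k(X)=\min_{Y\in\F_{kd,kn}}\|X-Y\|^2,
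\]
where $Y$ is viewed as a $d\times n$ array at level $k$. Finally, a symmetric $d\times d$ matrix $A$ and a diagonal $n\times n$ matrix $\Lambda$ define at every level the quadratic form
\[
q(\Delta)\coloneqq\ip{A\Delta+\Delta\Lambda}{\Delta}.
\]

\subsection{Removing the Equal-Norm Constraints}

\begin{theorem}[Criterion for Additivity]\label{thm:criterion}
Let $V\in\F_{d,n}$ be connected and let $X=AV+V\Lambda$.
\begin{enumerate}
\item[(a)] If $q(Y-V)\ge0$ for all $Y\in\Par_{kd,kn}$, then $D_k(X)=\|X-V\|^2$.
\item[(b)] For every $\gamma>0$ there is $\sigma>0$ with the following property: if $q(Y-V)\le-\gamma$ for some $k$ and some $Y\in\Par_{kd,kn}$, then $D_\infty(X)\le\|X-V\|^2-\sigma$. A rational $\sigma$ can be computed from $V,A,\Lambda,\gamma$ when these data are algebraic.
\end{enumerate}
In particular, if $V$ is a nearest point of $\F_{d,n}$ to $X$, then $X$ is additive if and only if $q(Y-V)\ge0$ for all Parseval $Y$ at all levels.
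\end{theorem}

The theorem is an instance of the principle that averaging many copies of a problem closes its duality gap; compare~\cite{AE}. We need three lemmas.

\begin{lemma}\label{lem:identity}
Let $Z$ be any $d\times n$ matrix and let $X=AZ+Z\Lambda$. Then $\|X-Y\|^2-q(Y-Z)$ takes the same value for all $k$ and all $Y\in\F_{kd,kn}$. In particular, if $Z\in\F_{d,n}$ and $\lambda_{\min}(A)+\lambda_{\min}(\Lambda)\ge0$, then $X$ is additive.
\end{lemma}

\begin{proof}
For $Y\in\F_{kd,kn}$ we have $\|Y\|^2=d$ and $q(Y)=\tr A+\frac dn\tr\Lambda$. Hence $\|X-Y\|^2$ and $q(Y-Z)=q(Y)-2\ip XY+q(Z)$ both differ from $-2\ip XY$ by a constant. The eigenvalue condition gives $q\ge0$, so that $Y=Z$ is a minimizer at every level.
\end{proof}

The next lemma is standard~\cite{DS}. It shows that the form of $X$ in Theorem~\ref{thm:criterion} is automatic when $V$ is a nearest point.

\begin{lemma}\label{lem:regular}
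Let $V\in\F_{d,n}$ be connected. The map $Y\mapsto(\|y_i\|^2)_{i}$ from $\Par_{d,n}$ to the hyperplane $\{\nu:\sum\nu_i=d\}$ is a submersion at $V$. If $V$ is a nearest point of $\F_{d,n}$ to $X$, then $X=AV+V\Lambda$ with $A$ symmetric and $\Lambda$ diagonal.
\end{lemma}

\begin{proof}
Replacing $(v_i,v_j)$ by $(v_i\cos\theta+v_j\sin\theta,\ v_j\cos\theta-v_i\sin\theta)$ preserves the Parseval condition. At $\theta=0$ it moves the squared norms with velocity $2\ip{v_i}{v_j}(e_i-e_j)$. By connectedness, these vectors span $\{\sum\nu_i=0\}$. The second claim is the Lagrange multiplier rule, because the normal space of $\Par_{d,n}$ at $V$ is $\{AV:A=A^*\}$.
\end{proof}

The last lemma is a real version of the usual basis of maximally entangled states.

\begin{lemma}\label{lem:flat}
There is an orthogonal matrix $B$ of size $2K^2$ such that, for every $K\times K$ matrix $G$, all diagonal entries of $B^*(G\otimes I_{2K})B$ equal $\tr(G)/K$.
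\end{lemma}

\begin{proof}
Let $R$ be the rotation of $\R^2$ by $2\pi/K$, and let $f_1,f_2$ be an orthonormal basis of $\R^2$. For $s,t\in\mathbb Z/K$ and $l\in\{1,2\}$, put
\[
b_{stl}=K^{-1/2}\sum_{j\in\mathbb Z/K}e_j\otimes e_{j+t}\otimes R^{js}f_l .
\]
These vectors are orthonormal, since $\sum_jR^{js}=0$ for $s\ne0$. Each satisfies $b^*(G\otimes I)b=\tr(G)/K$. Take them as the columns of $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
By Lemma~\ref{lem:identity},
\begin{equation}\label{eq:identity}
\|X-Y\|^2=\|X-V\|^2+q(Y-V)\qquad\text{for }Y\in\F_{kd,kn},
\end{equation}
which proves (a).

For (b), Lemma~\ref{lem:regular} shows that every large integer $M$ has the following property. For each $\nu\in[0,1]^n$ with $\sum\nu_i=d$, there is $V'\in\Par_{d,n}$ with
\[
\|v_i'\|^2=\frac dn-\frac{\nu_i-d/n}{M}\quad\text{for all }i,\qquad Mq(V'-V)\le\frac\gamma2.
\]
Indeed, we can take $\|V'-V\|=O(1/M)$ uniformly in $\nu$. For each $M$ the property is a first-order statement about real numbers, so for algebraic data a suitable $M$ can be found by Tarski's decision procedure. Put $\sigma=\gamma/(2M+2)$.

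Now let $Y\in\Par_{kd,kn}$ satisfy $q(Y-V)\le-\gamma$. Take $\nu_i=\tau((Y^*Y)_{ii})$ and the corresponding $V'$. Let $Y'$ be the array at level $K=(M+1)k$ with entries $Y_{ji}\oplus V'_{ji}I_{Mk}$. It is Parseval, and
\[
\tau\big((Y'^*Y')_{ii}\big)=\frac{\nu_i+M\|v_i'\|^2}{M+1}=\frac dn,\qquad
q(Y'-V)=\frac{q(Y-V)+Mq(V'-V)}{M+1}\le-\sigma .
\]
Replace each entry $y$ of $Y'$ by $B^*(y\otimes I_{2K})B$. This preserves the Parseval condition and the value $q(Y'-V)$. By Lemma~\ref{lem:flat}, every individual column now has squared norm $d/n$. The claim follows from~\eqref{eq:identity}.
\end{proof}

\section{Additivity near Equal-Norm Parseval Frames}\label{sec:near}

We now study additivity inside $\F^\varepsilon_{d,n}$, beginning with an example that can be solved exactly.

\subsection{A Family with Two Angles}

Consider the equal-norm frames
\[
U_{\alpha,\beta}=\frac1{\sqrt2}\begin{bmatrix}\cos\alpha&\cos\beta&0&0\\ \sin\alpha&\sin\beta&1&1\end{bmatrix}.
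\]
The frame used in~\cite{BKN} is $U_{2\theta,-2\theta}$. We parametrize small $(\alpha,\beta)$ by small $(a,b)$ through
\[
g=\sqrt{\frac{\cos^2a+\cos^2b}{2}},\qquad \alpha=a+\arcsin\frac{\sin 2a}{2g},\qquad \beta=b+\arcsin\frac{\sin 2b}{2g}.
\]
This map has derivative $2I$ at the origin, so it is a local diffeomorphism. It commutes with exchanging the coordinates and with changing their signs. Hence $|\alpha|=|\beta|$ if and only if $|a|=|b|$.

\begin{proposition}\label{prop:angles}
For all sufficiently small $\alpha,\beta$ and all $k\ge2$,
\[
D_k(U_{\alpha,\beta})=4-2g-\cos(\alpha-a)-\cos(\beta-b).
\]
This number equals $D(U_{\alpha,\beta})$ if $|\alpha|=|\beta|$, and is strictly smaller otherwise.
\end{proposition}

\begin{proof}
Put $m=-(\sin2a+\sin2b)/(4g)$ and $\rho=\sin(a-b)/(2g)$. Lagrange's identity gives $g^2+m^2+\rho^2=1$. We have $U_{\alpha,\beta}=AZ+Z\Lambda$ for
\[
Z=\frac1{\sqrt2}\begin{bmatrix}\cos a&\cos b&m&m\\ \sin a&\sin b&g&g\end{bmatrix},\quad
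A=\diag\Big(0,\frac1g\Big),\quad
\Lambda=\diag\Big(\frac{\cos\alpha}{\cos a},\frac{\cos\beta}{\cos b},0,0\Big).
\]
Here $q\ge0$. Moreover, $q(Y-Z)=0$ exactly when $Y$ is obtained from $Z$ by replacing the two entries $m$ by arbitrary $k\times k$ matrices $mI+N$ and $mI+N'$. Multiplying out, such a $Y$ lies in $\F_{2k,4k}$ if and only if
\begin{equation}\label{eq:N}
N'=-N,\qquad NN^*=\rho^2I,\qquad mN_{ll}=0\quad(1\le l\le k).
\end{equation}
By Lemma~\ref{lem:identity} and compactness, the numbers $D_k(U_{\alpha,\beta})$ have a common lower bound which is attained exactly when \eqref{eq:N} is solvable. For $k\ge2$, take $N$ to be $\rho$ times a cyclic permutation matrix. The resulting value is $4-2\ip{U_{\alpha,\beta}}{Z}$, as claimed. For $k=1$, the system is solvable if and only if $m\rho=0$, that is, $|a|=|b|$.
\end{proof}

\begin{remark}
Taking $a=-b=\theta$ gives $D(U_{2\theta,-2\theta}^{\oplus k})=4k(1-\cos\theta)$, which confirms \cite[Lemma~4.15]{BKN}. In this case $m=0$, so $N$ may be $\rho$ times any orthogonal matrix. For $\theta\ne0$ and $k\ge2$ there are therefore nearest frames that are not block diagonal.
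\end{remark}

\subsection{The Role of the Greatest Common Divisor}

\begin{theorem}[Additivity and Coprimality]\label{thm:gcd}
Let $n>d\ge1$.
\begin{enumerate}
\item[(a)] If $\gcd(d,n)=1$, then every $X$ with $D(X)\le1/(4n^2)$ is additive. In particular, every frame in $\F^\varepsilon_{d,n}$ is additive when $\varepsilon\le1/(80d^2n^2)$.
\item[(b)] If $\gcd(d,n)>1$, then $\F^\varepsilon_{d,n}$ contains a frame that is not additive, for every $\varepsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $V\in\F_{d,n}$ be nearest to $X$, and put $P=V^*V$. For a nonempty proper subset $J$ of $\{1,\dots,n\}$, let $\mu_l\in[0,1]$ be the eigenvalues of the principal submatrix $P_J$. Their sum is $|J|d/n$, which is not an integer. Hence
\begin{equation}\label{eq:cut}
\sum_{i\in J,\,j\notin J}P_{ij}^2=\sum_l\mu_l(1-\mu_l)\ge\frac12\dist\Big(\frac{|J|d}{n},\mathbb Z\Big)\ge\frac1{2n}.
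\end{equation}
Thus $V$ is connected, and $X=AV+V\Lambda$ by Lemma~\ref{lem:regular}. Order the columns so that the entries of $\Lambda$ satisfy $\lambda_1\le\dots\le\lambda_n$. Since $V\Lambda(I-P)=(X-V)(I-P)$, applying \eqref{eq:cut} to the sets $\{1,\dots,l\}$ gives
\[
D(X)\ge\|V\Lambda(I-P)\|^2=\sum_{i<j}P_{ij}^2(\lambda_j-\lambda_i)^2\ge\frac1{2n}\sum_{l<n}(\lambda_{l+1}-\lambda_l)^2\ge\frac{(\lambda_n-\lambda_1)^2}{2n^2}.
\]
Also $A=I+(X-V)V^*-V\Lambda V^*$, so
\[
\lambda_{\min}(A)+\lambda_1\ge1-\sqrt{D(X)}-(\lambda_n-\lambda_1)\ge1-(1+\sqrt2\,n)\sqrt{D(X)}\ge0 .
\]
Lemma~\ref{lem:identity} shows that $X$ is additive. The last assertion follows from~\eqref{eq:HM}.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose that two columns of an equal-norm Parseval frame lie in different components, and rotate them by a small angle as in Lemma~\ref{lem:regular}. The frame stays equal-norm, because the two columns are orthogonal. When $n>d$, every component has at least two columns, since an isolated column would have norm one. The rotation therefore merges the two components. In particular, connected equal-norm Parseval frames exist whenever $n>d$.

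As $\gcd(d,n)>1$, we can choose $V_0=V_1\oplus V_2\in\F_{d,n}$ with connected summands $V_l\in\F_{d_l,n_l}$. Let $J$ index a minimal dependent set of columns in the second summand. Let $\eta_0$ be a unit vector with support $J$ and $V_0\eta_0=0$. Form $V$ by rotating one column in $J$ with one column of the first summand through a small angle $\theta>0$. Then $V\in\F_{d,n}$ is connected, and as $\theta\to0$ the vector $V\eta_0/\theta$ tends to a nonzero vector in $\R^{d_1}\oplus0$.

Write $V_J$ for the columns indexed by $J$. The matrix $V_J^*V_J$ is not scalar, being close to a nonzero singular matrix. So we can choose a unit vector $\eta$ with support $J$ and $\|\eta-\eta_0\|\le\theta^2$ which is not an eigenvector of it. The frame $V'=V(I-2\eta\eta^*)$ is Parseval. It is not equal-norm, because
\[
\|v_i'\|^2-\|v_i\|^2=-4\eta_i\big(\ip{v_i}{V\eta}-\eta_i\|V\eta\|^2\big)
\]
is nonzero for some $i\in J$.

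Put $\xi=V\eta/\|V\eta\|$ and $\Pi=I-\xi\xi^*$. As $\theta\to0$, $\xi$ tends to a unit vector in $\R^{d_1}\oplus0$, so $\Pi V_J\to(V_0)_J$. Hence, for small $\theta$, the kernel of $\Pi V_J$ is spanned by $\eta$. For $\kappa>0$, let $A=\Pi(\kappa I_{d_1}\oplus I_{d_2})\Pi$. Let $\Lambda$ have entry $1$ on the columns of the first summand, $0$ on $J$, and $\kappa$ elsewhere. At level one, $q$ is nonnegative with kernel
\[
\mathcal K=\{\xi\zeta^*:\operatorname{supp}\zeta\subset J\}.
\]

The matrix $V+\xi\zeta^*$ is Parseval exactly when $V\zeta\xi^*+\xi(V\zeta)^*+\|\zeta\|^2\xi\xi^*=0$. This forces $\Pi V\zeta=0$, so $\zeta=t\eta$ with $2t\|V\eta\|+t^2=0$. The two solutions give $V$ and $V'$, and hence $(V+\mathcal K)\cap\F_{d,n}=\{V\}$. The same computation without the quadratic term shows that no nonzero element of $\mathcal K$ is tangent to $\Par_{d,n}$ at $V$. Consequently there is $\delta\in(0,\kappa)$ with
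\[
q(Y-V)\ge\delta\|Y-V\|^2\qquad\text{for all }Y\in\F_{d,n}.
\]
Otherwise, a sequence on which the ratio tends to zero would converge to $V$, and its normalized differences from $V$ would accumulate at a unit tangent vector in $\mathcal K$.

Let $X=(A-\delta I)V+V\Lambda$, whose quadratic form is $q-\delta\|\cdot\|^2$. By \eqref{eq:identity}, $V$ is a nearest point to $X$. The form is negative at $V'-V\in\mathcal K$, so $X$ is not additive by Theorem~\ref{thm:criterion}. Finally, $\|X-V_0\|\le2\kappa\sqrt d+o(1)$ as $\theta\to0$. Taking $\kappa$ and then $\theta$ small puts $X$ in $\F^\varepsilon_{d,n}$.
\end{proof}

\subsection{Random Frames}

Following~\cite{BKN}, we equip $\F^\varepsilon_{d,n}$ with normalized Lebesgue measure. The expansion property \eqref{eq:expand} below is of the kind studied in~\cite{FM}.

\begin{proposition}\label{prop:random}
Fix $d\ge2$ and $\varepsilon\in(0,1)$. A uniformly random element of $\F^\varepsilon_{d,n}$ is additive with probability tending to one as $n\to\infty$.
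\end{proposition}

\begin{proof}
All limits are in probability. Let the columns of $X$ be independent and uniform on the shell $|\|x\|^2-d/n|\le\varepsilon d/n$. Write $x_i=r_iz_i$ with $r_i>0$ and $\|z_i\|^2=d/n$. By the law of large numbers, $XX^*\to\mathbb E[r_1^2]I$, and $|\mathbb E[r_1^2]-1|<\varepsilon$. The uniform measure on $\F^\varepsilon_{d,n}$ is thus obtained by conditioning on an event whose probability tends to one, and we may ignore the conditioning.

Likewise $ZZ^*\to I$, so $D(Z)\to0$ by \eqref{eq:HM}. For $Y\in\F_{d,n}$ we have
\[
\|X-Y\|^2=\|X-Z\|^2+\sum_ir_i\|z_i-y_i\|^2 .
\]
Since $1-\varepsilon\le r_i^2\le 1+\varepsilon$, a nearest point $V$ to $X$ satisfies $\|V-Z\|\to0$.

Let $\Pi_i$ be the projection onto $v_i^\perp$. For a traceless symmetric $B$ with $\|B\|=1$, the function $\varphi_B(u)=\|Bu\|^2-\ip{Bu}{u}^2$ has mean $1/(d+2)$ on the unit sphere. These functions form a compact, uniformly Lipschitz family. The law of large numbers for the $z_i$, together with $\|V-Z\|\to0$, therefore gives
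\[
\sum_i\|\Pi_iBv_i\|^2=\frac dn\sum_i\varphi_B\Big(\frac{v_i}{\|v_i\|}\Big)\to\frac d{d+2}\ge\frac12
\]
uniformly in $B$. So, with probability tending to one,
\begin{equation}\label{eq:expand}
\sum_i\|\Pi_iBv_i\|^2\ge\tfrac13\|B\|^2\qquad\text{for all traceless symmetric }B.
\end{equation}
Then $V$ is connected, as otherwise the traceless part of the projection onto the span of one component would violate \eqref{eq:expand}.

Write $X=AV+V\Lambda$, moving a scalar from $A$ to $\Lambda$ so that $\tr A=0$. Since $\Pi_iAv_i=r_i\Pi_i(z_i-v_i)$, \eqref{eq:expand} gives $\|A\|^2\le6\|Z-V\|^2\to0$. From $x_i=Av_i+\lambda_iv_i$ we obtain $|\lambda_i|\ge\sqrt{1-\varepsilon}-\|A\|$. Also $\ip{x_i}{v_i}\ge0$, since otherwise changing the sign of $v_i$ would give a nearer frame. Hence $\lambda_i\ge-\|A\|$. Once $2\|A\|<\sqrt{1-\varepsilon}$, these inequalities force $\lambda_i>\|A\|$ for all $i$, and Lemma~\ref{lem:identity} applies.
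\end{proof}

\section{Undecidability of Additivity}\label{sec:undecidable}

The positive results above were all certified by a nonnegative quadratic form. We now show that no algorithm can recognize additivity in general.

\begin{theorem}[Undecidability]\label{thm:main}
There is an algorithm which, given a Turing machine and a rational $\varepsilon\in(0,1)$, outputs an integer $d$, a frame $X\in\F^\varepsilon_{d,2d}$ with rational entries, the rational number $D(X)$, and a rational $\sigma>0$, such that:
\begin{enumerate}
\item[(a)] if the machine never halts, then $X$ is additive;
\item[(b)] if the machine halts, then $D_\infty(X)\le D(X)-\sigma$.
\end{enumerate}
\end{theorem}

Each $D_k(X)$ can be computed exactly by Tarski's theorem, so the following is immediate.

\begin{corollary}
Fix $\varepsilon\in(0,1)$ and consider the rational frames in $\bigcup_d\F^\varepsilon_{d,2d}$. On this class, no algorithm decides additivity, and no algorithm approximates $D_\infty(X)$ to an accuracy given as part of the input. For the frames that are not additive, the least $k$ with $D_k(X)<D(X)$ is not bounded by any computable function of $X$.
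\end{corollary}

The same construction gives a statement in fixed dimension that does not use $\mathrm{MIP}^*=\mathrm{RE}$.

\begin{theorem}[Late Failure of Additivity]\label{thm:late}
For every integer $K\ge1$ and every $\varepsilon\in(0,1)$, there is a rational frame $X\in\F^\varepsilon_{30,60}$ which is not additive but satisfies $D_k(X)=D(X)$ for all $k\le K$.
\end{theorem}

Both proofs pass from projections to tuples of orthogonal matrices, then to a single orthogonal array, and finally to frames. We introduce some terms to describe what each step preserves.

A \emph{test} consists of a set $\mathcal Y_k$ of arrays and a quadratic form $Q$ at each level $k$. It is \emph{$\gamma$-positive at level $k$} if $Q(\Delta)\ge\gamma\|\Delta\|^2$ for all $\Delta\in\mathcal Y_k$. It is \emph{$\gamma$-negative at level $k$} if $Q(\Delta)\le-\gamma$ for some $\Delta\in\mathcal Y_k$. We use three types of test of \emph{size} $N$, all with rational coefficients independent of $k$.
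\begin{enumerate}
\item[(I)] $\Delta=(p_1,\dots,p_N)$ ranges over tuples of $k\times k$ orthogonal projections, and $Q=\sum_{i,j}w_{ij}\ip{p_i}{p_j}$.
\item[(II)] $\Delta=(u_1-I,\dots,u_N-I)$, where the $u_i$ range over $k\times k$ orthogonal matrices, and
\[
Q=\sum_{i<j}J_{ij}\|u_i^*-u_j\|^2+\sum_ih_i\|u_i-I\|^2 .
\]
\item[(III)] $\Delta=\Omega-I$, where $\Omega$ ranges over orthogonal $N\times N$ arrays at level $k$, and $Q=\ip{A\Delta+R\Delta L}{\Delta}$. Here $A$ and $R$ are symmetric and $L=\diag(1,\dots,N)$.
\end{enumerate}
A \emph{reduction} is an algorithm that turns a test and a rational $\gamma>0$ into a new test and a rational $\gamma'>0$. At every level where the old test is $\gamma$-positive, the new one must be $\gamma'$-positive, and likewise for negativity.

Throughout this section, $C$ and the constants in $O(\cdot)$ are independent of the level. They arise from finitely many applications of the norm inequalities in Section~\ref{sec:criterion}, so upper bounds for them can be computed from the data at hand.

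\subsection{Computational Ingredients}

A \emph{game} has a finite set of questions $x$, answers $a\in\{1,\dots,m\}$, a probability distribution $\pi$ on pairs of questions, and a set $\mathcal L$ of losing tuples $(x,y,a,b)$ with $\pi(x,y)>0$. A \emph{synchronous strategy} is a family of orthogonal projections $E_{xa}$ on some $\mathbb C^r$ with $\sum_aE_{xa}=I$ for every $x$. Its \emph{loss} is $\sum_{\mathcal L}\pi(x,y)\tr(E_{xa}E_{yb})/r$.

\begin{theorem}[\cite{JNVWY}; see {\cite[Theorem~1.1]{BCV}} for this form]\label{thm:mip}
There is an algorithm that turns a Turing machine into a game with the following properties. If the machine halts, some synchronous strategy has loss $0$. If it never halts, every synchronous strategy has loss at least $1/2$.
\end{theorem}

We need a homogeneous version that is always positive at level one. The rounding argument in its proof is of a standard kind; compare~\cite{KPS}.

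\begin{lemma}\label{lem:games}
From a Turing machine one can compute a test of type \textup{(I)} and a rational $\gamma>0$ with the following properties. The test is $\gamma$-positive at level one. It is $\gamma$-positive at all levels if the machine never halts, and $\gamma$-negative at some level if the machine halts.
\end{lemma}

\begin{proof}
Take the game from Theorem~\ref{thm:mip}. Let $\Delta$ consist of projections $e,t_1,t_2,t_3$ and $p_{xa}$, and set
\[
Q_0=\sum_x\Big\|\sum_ap_{xa}-e\Big\|^2+\sum_x\sum_{a\ne b}\ip{p_{xa}}{p_{xb}}+\sum_{\mathcal L}\ip{p_{xa}}{p_{yb}}+\Big\|t_1+t_2+t_3-\frac32e\Big\|^2 .
\]
Projections satisfy $\ip p{p'}=\|pp'\|^2\ge0$. Hence all terms are nonnegative and $\|\Delta\|^2\le C(\|e\|^2+Q_0)$. At level one, the last term gives $\|e\|^2\le4Q_0$.

We claim that $\|e\|^2\le CQ_0$ at all levels if the machine never halts. Write $Y\approx Z$ when $\|Y-Z\|^2\le CQ_0$. Fix $x$ and drop it from the notation. We have $ep_a\approx\sum_bp_bp_a\approx p_a$. So the symmetric matrix $T=e(\sum_bb\,p_b)e$ satisfies $(T-ae)p_a\approx0$. Partition $\R$ into intervals $I_1,\dots,I_m$ with $(a-\frac12,a+\frac12)\subset I_a$. Let $E_a$ be the spectral projection for $I_a$ of the restriction of $T$ to the range of $e$. Then $\sum_aE_a=e$ and $(T-ae)^2\succeq\frac14(e-E_a)$, so $(e-E_a)p_a\approx0$. It follows that $E_ap_a\approx p_a$. For $b\ne a$ it follows that $E_ap_b\approx0$, because $E_a\preceq e-E_b$. Therefore
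\[
E_a=E_ae\approx\sum_bE_ap_b\approx p_a .
\]
If $e\neq0$, the $E_{xa}$ form a synchronous strategy on the range of $e$. Its loss is at least $1/2$, so
\[
\tfrac12\|e\|^2\le\sum_{\mathcal L}\pi(x,y)\|E_{xa}E_{yb}\|^2\le CQ_0,
\]
which proves the claim.

We can thus compute $\gamma>0$ such that $Q_0\ge2\gamma\|\Delta\|^2$ at level one, and at all levels if the machine never halts. Put $Q=Q_0-\gamma\|\Delta\|^2$. If the machine halts, regard a strategy with loss $0$ on $\mathbb C^r$ as a family of real projections $p_{xa}$ on $\R^{2r}$. Take $e=I$. Let $t_1,t_2,t_3$ be the projections onto three lines at mutual angles $\pi/3$ in $\R^2$, tensored with $I_r$. Then $Q_0=0$ and $Q\le-\gamma$.
\end{proof}

\subsection{Analytic Ingredients}

Constraints will be imposed by the following penalty argument, a variant of Finsler's lemma.

\begin{lemma}\label{lem:penalty}
Let $\mathcal Z_k\subset\mathcal Y_k$ be nonempty compact sets, and let $Q_0,Q_1$ be quadratic forms with $|Q_1|\le C\|\cdot\|^2$. Suppose that $Q_0=0$ on $\mathcal Z_k$ and that $\dist(\Delta,\mathcal Z_k)^2\le CQ_0(\Delta)$ on $\mathcal Y_k$. Let $M\ge C(C+2C^2/\gamma+\gamma/2)$. If $(\mathcal Z_k,Q_1)$ is $\gamma$-positive, then $(\mathcal Y_k,Q_1+MQ_0)$ is $\gamma/4$-positive, and likewise for negativity.
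\end{lemma}

\begin{proof}
Negativity is clear. For positivity, write $\Delta=Z+E$ with $Z\in\mathcal Z_k$ nearest to $\Delta$. Then
\[
Q_1(\Delta)\ge\gamma\|Z\|^2-2C\|Z\|\|E\|-C\|E\|^2\ge\frac\gamma2\|Z\|^2-\Big(C+\frac{2C^2}\gamma\Big)\|E\|^2 .
\]
Adding $MQ_0(\Delta)$ gives at least $\frac\gamma2(\|Z\|^2+\|E\|^2)\ge\frac\gamma4\|\Delta\|^2$.
\end{proof}

\begin{lemma}\label{lem:ItoII}
Tests of type \textup{(I)} and size $N$ reduce to tests of type \textup{(II)} and size $3N$.
\end{lemma}

\begin{proof}
Use orthogonal matrices $u_i,u_i',u_i''$ for $1\le i\le N$, and put
\[
Q_0=\sum_i\big(\|u_i^*-u_i'\|^2+\|u_i'^*-u_i''\|^2+\|u_i^*-u_i''\|^2\big).
\]
Let $\mathcal Z_k$ correspond to the tuples with $u_i=u_i'=u_i''=I-2p_i$ for projections $p_i$. Then $Q_0$ vanishes on $\mathcal Z_k$. With $\approx$ as in Lemma~\ref{lem:games}, every tuple satisfies $u_i\approx u_i'^*\approx u_i''\approx u_i^*\approx u_i'$. The matrix $v_i=\operatorname{sign}(u_i+u_i^*)$, where $\operatorname{sign}0=1$, is symmetric and orthogonal. Comparing eigenvalues gives $\|u_i-v_i\|\le\|u_i-u_i^*\|$. Hence $\dist(\Delta,\mathcal Z_k)^2\le CQ_0(\Delta)$.

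On $\mathcal Z_k$ we have $\|u_i-I\|^2=4\|p_i\|^2$ and $\|u_i^*-u_j\|^2=4\|p_i-p_j\|^2$. By polarization, the given form of type (I) is the restriction to $\mathcal Z_k$ of a form $Q_1$ of type (II). Since $\|\Delta\|^2=12\sum\|p_i\|^2$ there, Lemma~\ref{lem:penalty} applies with $\gamma/12$ in place of $\gamma$.
\end{proof}

The next step is the central one. We force an orthogonal array to be almost diagonal. Its small off-diagonal entries then produce, at second order, arbitrary couplings of either sign between the diagonal entries.

\begin{proposition}\label{prop:IItoIII}
Tests of type \textup{(II)} reduce to tests of type \textup{(III)} of the same size.
\end{proposition}

\begin{proof}
Denote the given form by $G(u)$. For each pair $i<j$ put $s=J_{ij}$, $t=\frac12$ and $c=s+t$, suppressing the dependence on the pair. Define
\[
g_{ij}=c\,u_i^*u_j-s\,u_i^*-t\,u_j=s\,u_i^*(u_j-I)+t\,(u_i^*-I)u_j .
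\]
The identity $\|sa+tb\|^2=c(s\|a\|^2+t\|b\|^2)-st\|a-b\|^2$ gives
\[
-2\|g_{ij}\|^2=J_{ij}\|u_i^*-u_j\|^2-2cs\|u_j-I\|^2-2ct\|u_i-I\|^2 .
\]
So there is a rational diagonal matrix $H$ such that, for all tuples $u$,
\begin{equation}\label{eq:G}
G(u)=\sum_iH_{ii}\|u_i-I\|^2-2\sum_{i<j}\|g_{ij}\|^2 .
\end{equation}
Let $\Gamma$ and $B$ be the symmetric matrices with zero diagonal and with $\Gamma_{ij}=c$ and $B_{ij}=(i-j)(s-t)$ for $i<j$. For a small rational $\delta>0$ and $\Delta=\Omega-I$, set
\[
Q(\Delta)=\|L\Delta-\Delta L\|^2+2\delta\ip{L\Delta-\Delta L}{\Gamma\Delta}+\ip{(\delta B+\delta^2H)\Delta}{\Delta}.
\]
Since $\Delta\Delta^*=\Delta^*\Delta=2I-\Omega-\Omega^*$, every symmetric matrix $M$ satisfies
\begin{equation}\label{eq:normal}
\ip{M\Delta}{\Delta}=\ip{\Delta M}{\Delta}=2\tau\big(M(I-\Omega)\big).
\end{equation}
Hence, on these arrays, $Q$ is the form of type (III) with
\[
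R=-2(L+\delta\Gamma),\qquad A=2L^2+\delta(\Gamma L+L\Gamma+B)+\delta^2H .
\]
The constants below do not depend on $\delta$.

\smallskip
\emph{Expansion of $Q$.} Let $E$ be the off-diagonal part of $\Omega$. Take polar decompositions $\Omega_{ii}=u_i|\Omega_{ii}|$ with $u_i$ orthogonal. From $0\preceq I-|\Omega_{ii}|\preceq I-|\Omega_{ii}|^2=\sum_{l\ne i}\Omega_{li}^*\Omega_{li}$ we obtain
\begin{equation}\label{eq:polar}
\|\Omega_{ii}-u_i\|^2\le\|\Omega_{ii}-u_i\|_1\le\|E\|^2 .
\end{equation}
The array $L\Delta-\Delta L$ has zero diagonal. For $i<j$, its entries in positions $(i,j)$ and $(j,i)$ are $x=(i-j)\Omega_{ij}$ and $y=(j-i)\Omega_{ji}$. Also $(\Gamma\Delta)_{ij}=\Gamma_{ij}(\Omega_{jj}-I)+(\Gamma E)_{ij}$. By \eqref{eq:normal} and \eqref{eq:polar},
\begin{align*}
\ip{L\Delta-\Delta L}{\Gamma\Delta}&=\sum_{i<j}c\big(\ip x{u_j-I}+\ip y{u_i-I}\big)+O(\|E\|^2),\\
\ip{B\Delta}\Delta&=-2\sum_{i<j}(s-t)\big(\tau(x)-\tau(y)\big),\\
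\ip{H\Delta}\Delta&=\sum_iH_{ii}\|u_i-I\|^2+O(\|E\|^2).
\end{align*}
Put $\xi=u_i^*x$ and $\eta=y^*u_j$. The terms of $Q$ that are linear in $x$ and $y$ add up to $2\delta$ times
\begin{equation}\label{eq:linear}
\ip x{cu_j-2sI}+\ip y{cu_i-2tI}=\ip\xi{cu_i^*u_j-2su_i^*}+\ip\eta{cu_i^*u_j-2tu_j}.
\end{equation}
The relation $(\Omega^*\Omega)_{ij}=0$ says that
\[
\Omega_{ii}^*x-y^*\Omega_{jj}=(j-i)\sum_{l\ne i,j}\Omega_{li}^*\Omega_{lj}.
\]
With \eqref{eq:polar}, this gives $\|\xi-\eta\|_1=O(\|E\|^2)$. The matrices paired with $\xi$ and $\eta$ in \eqref{eq:linear} are bounded in operator norm, and their average is $g_{ij}$. So \eqref{eq:linear} equals $\ip{\xi+\eta}{g_{ij}}+O(\|E\|^2)$. Completing the squares and using \eqref{eq:G}, we find
\[
Q(\Delta)=S+\delta^2G(u)+O(\delta\|E\|^2),\qquad S\coloneqq\sum_{i<j}\big(\|\xi+\delta g_{ij}\|^2+\|\eta+\delta g_{ij}\|^2\big).
\]
Let $\Theta=\sum_i\|u_i-I\|^2$. Since $\|g_{ij}\|^2\le C\Theta$, we have $\|E\|^2\le2S+C\delta^2\Theta$. Therefore
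\begin{equation}\label{eq:expansion}
Q(\Delta)=(1+O(\delta))\,S+\delta^2\big(G(u)+O(\delta\Theta)\big).
\end{equation}

\emph{Positivity.} Suppose that $G(u)\ge\gamma\Theta$ for all tuples at level $k$. For small $\delta$, \eqref{eq:expansion} gives $Q\ge\frac12S+\frac12\gamma\delta^2\Theta$. By \eqref{eq:polar}, $\|\Delta\|^2\le C(\|E\|^2+\Theta)\le C'(S+\Theta)$. Thus $Q\ge\gamma'\|\Delta\|^2$ for a computable $\gamma'>0$.

\smallskip
\emph{Negativity.} Suppose that $G(u)\le-\gamma$ for a tuple $u$ at level $k$. Let $K$ be the skew-symmetric array with zero diagonal and $K_{ij}=-g_{ij}/(i-j)$ for $i<j$. Take $\Omega=\diag(u_1,\dots,u_N)e^{\delta K}$. Up to errors $O(\delta^2)$ in operator norm, $\Omega_{ii}$ and its orthogonal polar factor both equal $u_i$, and $\xi$ and $\eta$ both equal $-\delta g_{ij}$. Hence $S=O(\delta^4)$. Now \eqref{eq:expansion} gives $Q\le-\gamma\delta^2+O(\delta^3)\le-\gamma\delta^2/2$ for small $\delta$.
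\end{proof}

\subsection{Geometric Ingredients}

It remains to realize a test of type (III) by a frame. We use a matrix version of the nearest frame to $U_{2\theta,-2\theta}$, in which $\sin\theta$ is replaced by a small matrix $W$. The orthogonal freedom found in \eqref{eq:N} supplies the array $\Omega$.

\begin{proposition}\label{prop:frames}
Given a test of type \textup{(III)} and size $N$, and rationals $\gamma>0$ and $\varepsilon\in(0,1)$, one can compute a rational frame $X\in\F^\varepsilon_{2N,4N}$ and rationals $r$ and $\sigma>0$ with the following properties. If the test is $\gamma$-positive at level $k$, then $D_k(X)=r$. If it is $\gamma$-negative at some level, then $D_\infty(X)\le r-\sigma$.
\end{proposition}

\begin{proof}
\emph{The frame $V$.} By \eqref{eq:normal}, replacing $(A,R)$ by $(A-\mu L,R+\mu I)$ does not change the test. So we may assume that $R$ is positive definite. Replacing $R$ by $R'$ changes $Q(\Delta)$ by at most $N\|R-R'\|_\op\|\Delta\|^2$, and $\|\Delta\|^2\le4N$. We may therefore perturb $R$ slightly at the cost of halving $\gamma$.

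Choose an invertible rational matrix $T$ with no zero entries and with $T^*T$ close to $R$. For a small rational $\rho>0$, put
\[
W=2\rho T(I+\rho^2T^*T)^{-1},\qquad G=\frac{I-\rho^2T^*T}{I+\rho^2T^*T},\qquad F=\frac{I-\rho^2TT^*}{I+\rho^2TT^*}.
\]
These matrices are rational and invertible, and
\[
W^*W+G^2=I,\qquad WW^*+F^2=I,\qquad WG=FW .
\]
Since $W^*W/(4\rho^2)\to T^*T$ as $\rho\to0$, we may assume that $R=W^*W/(4\rho^2)$. Define
\[
V=\frac1{\sqrt2}\begin{bmatrix}W&-W&F&F\\ G&G&-W^*&W^*\end{bmatrix}.
\]
Block columns $1$ and $3$ of $\sqrt2\,V$ form an orthogonal matrix, and so do block columns $2$ and $4$. Hence $V\in\F_{2N,4N}$. For small $\rho$, the blocks $(1,2)$ and $(3,4)$ of $V^*V$ are close to $I/2$. The block $(1,4)$ is $W^*F=2\rho T^*+O(\rho^3)$, which has no zero entries. So $V$ is connected.

\smallskip
\emph{The multipliers.} Put $A'=(W^{-1})^*AW^{-1}$ and $L'=L/(4\rho^2)$. For a large integer $M$, let
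\[
\widetilde A=\diag(A',MI_N),\qquad \widetilde\Lambda=\diag(L',L',MI_N,MI_N).
\]
The quadratic form of this pair is $Q_1+MQ_0$, where $Q_1$ is the form obtained for $M=0$. The form $Q_0$ is the squared norm of the bottom block row plus the squared norm of the last two block columns.

Let $\mathcal Y_k=\Par_{kd,kn}-V$, where $(d,n)=(2N,4N)$. Let $\mathcal Z_k$ consist of the arrays
\[
Z=\frac1{\sqrt2}\begin{bmatrix}W\Delta&-W\Delta&0&0\\0&0&0&0\end{bmatrix},\qquad\Delta=\Omega-I,\quad\Omega\text{ orthogonal}.
\]
Multiplying out shows that $V+Z$ is Parseval, so $\mathcal Z_k\subset\mathcal Y_k$. Moreover,
\[
Q_0(Z)=0,\qquad Q_1(Z)=\ip{A'W\Delta+W\Delta L'}{W\Delta}=\ip{A\Delta+R\Delta L}{\Delta},\qquad\|Z\|\le\|\Delta\| .
\]
Thus $(\mathcal Z_k,Q_1)$ is $\gamma$-positive or $\gamma$-negative whenever the given test is.

We next verify the distance hypothesis of Lemma~\ref{lem:penalty}, with constants that may depend on $W$. Let $Y\in\Par_{kd,kn}$ and $\omega=Q_0(Y-V)^{1/2}$. Write the first two blocks of the top row of $Y$ as $(S_1+S_2)/\sqrt2$ and $(S_1-S_2)/\sqrt2$. Let $Y_0$ agree with $Y$ in these two blocks and with $V$ elsewhere. Then $\|Y-Y_0\|\le\omega$, and both arrays are bounded in operator norm. Hence
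\[
Y_0Y_0^*-I=\begin{bmatrix}S_1S_1^*+S_2S_2^*-WW^*&S_1G\\ GS_1^*&0\end{bmatrix}
\]
has norm at most $C\omega$. As $G$ is invertible, $\|S_1\|\le C\omega$. As $\|S_1\|_\op\le1$ and $W$ is invertible, the square array $S_3=W^{-1}S_2$ then satisfies $\|S_3S_3^*-I\|\le C\omega$. An orthogonal polar factor $\Omega$ of $S_3$ has $\|S_3-\Omega\|\le\|S_3S_3^*-I\|$. So $\dist(Y-V,\mathcal Z_k)\le C\omega$, and Lemma~\ref{lem:penalty} applies for all large $M$.

\smallskip
\emph{The frame $X$.} Put
\[
X=\frac1M\big(\widetilde AV+V\widetilde\Lambda\big)=\frac1{\sqrt2}\begin{bmatrix}0&0&F&F\\G&G&-2W^*&2W^*\end{bmatrix}+O(1/M).
\]
As $\rho\to0$, the first term tends to a scaled doubled orthonormal basis, which lies in $\F_{2N,4N}$. Choosing $\rho$ small and then $M$ large therefore gives $X\in\F^\varepsilon_{2N,4N}$. All conditions imposed on $T$, $\rho$ and $M$ can be checked by exact computation.

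Theorem~\ref{thm:criterion}, applied with the multipliers $\widetilde A/M$ and $\widetilde\Lambda/M$, gives both conclusions with $r=\|X-V\|^2$. The matrices $\sqrt2\,X$ and $\sqrt2\,V$ are rational, so $r$ is rational. Finally, multiply $X$ on the left by the orthogonal matrix $\frac1{\sqrt2}\left[\begin{smallmatrix}I&I\\-I&I\end{smallmatrix}\right]$. This makes $X$ rational, keeps it in $\F^\varepsilon_{2N,4N}$, and changes none of the numbers $D_k(X)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:late}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:games}, Lemma~\ref{lem:ItoII}, Proposition~\ref{prop:IItoIII} and Proposition~\ref{prop:frames} in turn, obtaining $X$, $r$ and $\sigma$. Positivity at level one gives $D(X)=r$ whether or not the machine halts. If it never halts, positivity holds at all levels, so $D_k(X)=r$ for every $k$. If it halts, negativity holds at some level, so $D_\infty(X)\le r-\sigma$.
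\end{proof}

For Theorem~\ref{thm:late} we replace the game by four projections with scalar sum. Such families were studied by Kruglyak, Rabanovich and Samo\u{\i}lenko~\cite{KRS}. Their use in forcing large dimensions goes back at least to Dykema, Paulsen and Prakash~\cite{DPP}.

\begin{proof}[Proof of Theorem~\ref{thm:late}]
We may assume that $\varepsilon$ is rational. Let $m=2K+1$. For five projections $\Delta=(p_1,p_2,p_3,p_4,e)$, put
\[
Z=p_1+p_2+p_3+p_4-\Big(2-\frac2m\Big)e .
\]
Suppose that $k\le K$ and $\Delta\ne0$. If $e=0$, then $\tr Z\ge1$. Otherwise $\tr Z$ is an integer plus $2\operatorname{rank}(e)/m$, and this fraction lies in $[1/m,1-1/m]$. In both cases $|\tr Z|\ge1/m$, so
\[
\|Z\|^2\ge\tau(Z)^2\ge\frac1{m^2K^2}\ge2\gamma\|\Delta\|^2,\qquad\text{where }\gamma=\frac1{10m^2K^2}.
\]

At level $m$, consider $T=\diag(0,\frac2m,\frac4m,\dots,2-\frac2m)$. Its nonzero eigenvalues come in pairs $1\pm c$ with $0<c<1$. Each such pair is the spectrum of a sum of two rank-one projections in $\R^2$, so $T$ is a sum of two projections. The same is true of $(2-\frac2m)I-T$, which has the same spectrum. Hence $Z=0$ has a solution with $e=I$.

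The test $Q=\|Z\|^2-\gamma\|\Delta\|^2$, of type (I) and size $5$, is therefore $\gamma$-positive at all levels $k\le K$ and $\gamma$-negative at level $m$. Lemma~\ref{lem:ItoII} and Proposition~\ref{prop:IItoIII} turn it into a test of type (III) and size $15$. Proposition~\ref{prop:frames} then gives the required frame in $\F^\varepsilon_{30,60}$.
\end{proof}

\begin{remark}
The savings $\sigma$ in these constructions are very small, and the dimension in Theorem~\ref{thm:main} is unbounded. We have not determined whether additivity is undecidable for a single pair $(d,n)$, or whether $D_\infty(X)$ is always attained at a finite level.
\end{remark}

\end{document}
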